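# A Deterministic Lower Bound of 2.44 for Bounded Delay Packet Scheduling in Multiple Unit-Size Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online scheduling of packets with weights and deadlines in a switch that has several bounded buffers and one output link. For a single buffer, Fung gave a deterministic 2-competitive algorithm and observed that its natural extension to multiple buffers fails. We show that no extension can keep the ratio 2 in general: with sufficiently many buffers of size one, no deterministic algorithm is 2.44-competitive, even on inputs with only two distinct deadlines. To our knowledge, the best previous lower bound for the multiple-buffer problem tends to 2 as the number of buffers grows, and also uses buffers of size one (Azar and Richter, Algorithmica 2005).

## 1 Introduction

In *bounded delay packet scheduling* [10], packets reach a switch over time, and the switch can transmit one of them per step. Transmitting a packet by its deadline earns its weight, and an online algorithm tries to earn as much as possible without knowing future arrivals. When storage is unlimited the deterministic case is settled. The lower bound $\phi\approx1.618$ of [1, 7, 9] is matched by the algorithm of Veselý, Chrobak, Jeż and Sgall [12].

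Azar and Levy [2] introduced the *multiple-buffer* version, in which every packet is addressed to one of $m$ buffers of size $B$ and all buffers share the link. They gave a deterministic 9.82-competitive algorithm. Li [11] improved the ratio to $3+\sqrt3\approx4.73$, and proved a lower bound of 2 for a restricted family of algorithms. For $m=1$, Fung [8] showed that the algorithm GRQ is 2-competitive. He also remarked that its obvious adaptation to several buffers is not competitive, pointing out that one arrival can displace two packets in different buffers.

The general lower bounds that we know of for this model are inherited from simpler ones. Besides $\phi$, they come from the case of equal weights and no deadlines. There, Azar and Richter [3] proved a deterministic bound of $2-1/m$ for $B=1$, and Bienkowski [5] proved a randomized bound approaching $e/(e-1)$ for every $B$ as $m$ grows. Such special cases cannot give a bound above 2. A ratio of at most 2 is achievable if the buffers are unlimited [12], if there is only one buffer [8], if all weights are equal [2], or if there are no deadlines (the relaxed, non-FIFO model of [3]).

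In this paper we show that the full problem is strictly harder than each of these cases. For $B=1$ and all sufficiently large $m$, no deterministic algorithm is 2.44-competitive. The guarantee of GRQ therefore cannot be extended to arbitrary $m$ and $B$ by any deterministic algorithm.

Two ingredients of the proof are borrowed. Releasing packets to buffers that the algorithm has not yet served is the idea behind the bound $2-1/m$ in [3]. Raising weights geometrically and stopping at a bad moment is used for the bound $\phi$, and also in lower bounds for preemptive matching [4] and for submodular maximization with free disposal [6]. The last two constructions create conflicts between individual items, and they do not carry over directly. Here, packets in different buffers compete only for a common pool of time steps, so the algorithm can hedge by treating identical buffers differently. We handle this by putting a price on time steps and then accounting for each buffer separately.

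## 2 The Lower Bound

The adversary repeatedly offers many buffers a choice between a heavy packet with an early deadline and a lighter packet with a late deadline. The weights grow slowly.

If the algorithm keeps the light packet, the optimal schedule can send the heavy one and then collect a copy of the light one. If the algorithm keeps the heavy packet, it loses the light one. Heavier packets in other buffers may later crowd out the heavy one too, so the algorithm loses both. This is the double displacement noted in [8]. We show that, averaged over the moment at which the growth stops, neither choice is good enough.

**Notation.** Every buffer holds one packet. In the *arrival stage* of a step, the algorithm sees all packets released in that step. In each buffer it then keeps at most one packet, chosen from the stored packet and the new packets addressed to that buffer. The others are lost. In the *transmission stage* it sends at most one packet in total. A packet with deadline $d$ can be sent up to and including step $d$.

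We write ALG for a deterministic online algorithm and OPT for an optimal offline schedule, and use the same names for their total weights. ALG is *$\rho$-competitive* if $\mathrm{OPT}-\rho\cdot\mathrm{ALG}$ is bounded above over all inputs. The bound may depend on $m$.

The construction has real parameters $2<R<3$, $z>1$ and $W>0$, and a positive integer parameter $K$. They are chosen at the end. Put $\kappa=1/(R-1)$, so that
$$\tfrac12<\kappa<1,\qquad R\kappa=1+\kappa,\qquad (R-2)\kappa=1-\kappa. \tag{1}$$
Let $x_i=Wz^i$, and let
$$N=K^2,\quad M=NK,\quad T=K+1,\quad D=T+N,\quad H=D+M,\quad L=H+M.$$
We assume $m\ge M$. Every packet is either *short*, with deadline $D$, or *long*, with deadline $L$.

**Description of the adversary.** For each $n\in\{1,\dots,K\}$ we define an input $\sigma_n$ in three phases.

*Phase 1: offers.* The adversary maintains $N$ *current* buffers, initially unused ones. For $i=1,\dots,n$, round $i$ takes place in step $i$ as follows.

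1. Every current buffer that was taken (as defined next) at a level below $\kappa x_i$ is *retired*. A previously unused buffer becomes current in its place.
2. Every current buffer that has not been taken receives a short packet of weight $x_i$ and a long packet of weight $\kappa x_i$. If ALG keeps this short packet in the arrival stage, the buffer is *taken*, and its *level* is $x_i$.

At most $NK=M$ buffers are used. Let $a_i\le N$ be the number of buffers taken in round $i$. Since ALG is deterministic and online, $a_i$ is the same for all $n\ge i$.

When describing and analysing $\sigma_n$, we measure all weights and levels in units of $x_n$. After round $n$, a current buffer that has been taken then has level in $[\kappa,1]$, and a retired buffer has level below $\kappa$.

*Phase 2: a second offer.* Nothing more arrives before step $T$. In step $T$, every retired buffer with level $w\in[\kappa^2,\kappa)$ receives a long packet of weight
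$$c(w)=\kappa(Rw-\kappa).$$
By (1), such a level satisfies $\kappa^2\le Rw-\kappa<1$, so $0<c(w)<\kappa$.

The used buffers now fall into five classes. We attach three numbers to each buffer $b$, writing $w$ for its level. The number $y_b$ will bound what ALG can still send from $b$. The numbers $e_b$ and $\ell_b$ will be the weights of a short and a long packet that an offline schedule sends from $b$.

| Class | Buffer $b$ | $y_b$ | $e_b$ | $\ell_b$ |
|---|---|---|---|---|
| 1 | current, not taken | $\kappa$ | $1$ | $\kappa$ |
| 2 | current, taken | $w$ | $w$ | $w$ |
| 3 | retired, $w\ge\kappa^2$, ALG kept the second offer | $c(w)$ | $0$ | $c(w)$ |
| 4 | retired, $w\ge\kappa^2$, ALG rejected the second offer | $w$ | $0$ | $c(w)$ |
| 5 | retired, $w<\kappa^2$ | $w$ | $0$ | $\kappa w$ |

Buffers in classes 1, 2 and 3 are called *fed*.

*Phase 3: copies.* In each step $t=T+1,\dots,H$, a fed buffer $b$ receives a long packet of weight $y_b$, unless ALG has sent a packet from $b$ in one of the steps $T+1,\dots,t-1$. We call these packets *copies*. Nothing arrives after step $H$.

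**Simple properties.** Fix $n$. No packet of $\sigma_n$ has weight above 1. For a used buffer $b$, let $s_b$ be the first step after $T$ in which ALG sends from $b$, with $s_b=\infty$ if there is none. The finite values $s_b$ are distinct. A fed buffer $b$ receives a copy in exactly the steps $T+1,\dots,\min\{s_b,H\}$. Call $b$ *prompt* if $s_b\le D$, and *late* if $D<s_b<\infty$.

**Lemma 1** *Every late buffer is fed, and*
$$\mathrm{ALG}\le T+\sum_{b:\,s_b<\infty}y_b.$$

*Proof.* ALG earns at most $T$ in the first $T$ steps. Consider what it can hold after step $T$. In class 1 it has never kept a short packet, so it can hold only a long packet of weight at most $\kappa$. In class 3 it can hold only the second offer. In classes 2, 4 and 5 it can hold only the short packet of weight $w$. In each case the weight is at most $y_b$, and all later arrivals to $b$ have weight $y_b$.

After step $s_b$ the buffer is empty and receives nothing more. Hence it contributes at most $y_b$ after step $T$. Finally, a buffer that is not fed can hold only a short packet after step $T$, so it cannot be late. □

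**Lemma 2** *We have $\mathrm{OPT}\ge N/2$ and*
$$\mathrm{OPT}\ge\sum_b(e_b+\ell_b)+\sum_{b\text{ late}}y_b-2(K+2).$$

*Proof.* The last short packet released to a current buffer $b$ has weight $e_b\ge\kappa>1/2$. These $N$ packets can be stored and then sent in steps $T+1,\dots,D$. This gives the first bound.

For the second bound, note that $y_b$ takes at most $K+1$ values on fed buffers: the value $\kappa$, and at most one value for each level. For each such value, *reserve* one fed buffer that has this value and, subject to that, the largest $s_b$.

Also list the current buffers as $b_1,\dots,b_N$ in nondecreasing order of $s_b$. Then $s_{b_j}\ge T+j$. Call a used buffer *ordinary* if it is neither reserved nor equal to $b_1$. At most $K+2$ used buffers are not ordinary.

Consider the following offline schedule, which rejects every packet not mentioned.

(a) In an ordinary current buffer $b_j$, store the last short packet and send it in step $T+j-1$. Since $2\le j\le N$, this step lies in $[T+1,D-1]$. A copy arrives at $b_j$ in step $T+j$, because $T+j\le\min\{s_{b_j},H\}$. Store this copy, which has weight $\ell_{b_j}$.

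(b) In an ordinary retired buffer $b$, store a long packet of weight $\ell_b$. In classes 3 and 4 this is the second offer. In class 5 it is the long packet of the round in which $b$ was taken.

(c) Assign distinct steps in $[D+1,H]$ to the late buffers. A late buffer with $s_b\le H$ gets step $s_b$, and those with $s_b>H$ get any of the remaining steps. This is possible because there are $M$ steps and at most $M$ buffers.

The step assigned to $b$ is at most $\min\{s_b,H\}$. By Lemma 1, $b$ is fed, so there is a reserved buffer $b'$ with $y_{b'}=y_b$ and $s_{b'}\ge s_b$. A copy therefore arrives at $b'$ in that step. Accept it and send it at once. The schedule uses reserved buffers for nothing else.

(d) In steps $H+1,\dots,L$, send the at most $M$ long packets stored in (a) and (b).

The transmissions in (a), (c) and (d) use disjoint time intervals and meet their deadlines, and no buffer ever holds two packets. The schedule earns $e_b+\ell_b$ for every ordinary buffer and $y_b$ for every late buffer. Since $e_b+\ell_b\le2$ for every $b$, the bound follows. □

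**Charging scheme.** We now distribute $R\cdot\mathrm{ALG}-\mathrm{OPT}$ among the buffers. A buffer that was never taken will be charged at most zero. A buffer taken at level $w$ will be charged at most
$$
v(w)=\begin{cases}
\max\{Rw-\kappa,\,0\}-\kappa w, & 0<w<\kappa^2,\\
(1-\kappa)(Rw-\kappa), & \kappa^2\le w<\kappa,\\
(R-2)\,w, & \kappa\le w\le1.
\end{cases}
$$
By (1), the function $v$ is continuous and at most 1.

**Lemma 3** *On $\sigma_n$, in units of $x_n$,*
$$R\cdot\mathrm{ALG}-\mathrm{OPT}\le V_n+12K,\qquad\text{where } V_n=\sum_{i=1}^n a_i\,v(z^{i-n}).$$

*Proof.* Charge each used buffer $-e_b-\ell_b$. Add $Ry_b$ if it is prompt, and add $(R-1)y_b$ if it is late. By Lemmas 1 and 2, $R\cdot\mathrm{ALG}-\mathrm{OPT}$ exceeds the total charge by at most
$$RT+2(K+2)\le5K+7\le12K.$$

Next we put a price of $\kappa$ on each of the $N$ steps $T+1,\dots,D$. That is, we subtract $\kappa$ from the charge of every prompt buffer and add $\kappa$ to the charge of every current buffer. There are at most $N$ prompt buffers and exactly $N$ current ones, so the total does not decrease.

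The part of a buffer's charge that depends on $s_b$ is now $Ry_b-\kappa$ if it is prompt, $(R-1)y_b$ if it is late, and 0 otherwise. The largest of these is the first when $y_b\ge\kappa$, and the second when $y_b\le\kappa$. We go through the classes.

* In classes 1 and 2, the buffer is current and $\ell_b=y_b\ge\kappa$. Its charge is at most
$$(Ry_b-\kappa)-e_b-y_b+\kappa=(R-1)y_b-e_b.$$
This equals 0 in class 1, and $(R-2)w=v(w)$ in class 2.
* In class 3, we have $\ell_b=y_b=c(w)<\kappa$. The charge is at most $(R-2)c(w)$, which equals $v(w)$ by (1).
* In classes 4 and 5, the buffer is not late. The charge is at most $\max\{Rw-\kappa,0\}-\ell_b$, which equals $v(w)$ in both classes.

Exactly $a_i$ buffers have level $z^{i-n}$, so the total charge is at most $V_n$. □

**Choosing the last round.** A buffer has positive $v$ soon after it is taken, and negative $v$ once the weights have grown enough. The next lemma says that the negative part can outweigh the positive part.

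**Lemma 4** *There are $R\in(2.44,3)$ and $z>1$ such that $\sum_{k\ge0}v(z^{-k})$ converges to a negative number.*

*Proof.* Using (1), we compute
$$
\begin{aligned}
\int_0^{\kappa^2}\frac{v(w)}{w}\,dw&=\kappa^2(1-\kappa)-\kappa\ln(1+\kappa),\\
\int_{\kappa^2}^{\kappa}\frac{v(w)}{w}\,dw&=(1-\kappa)(1-\kappa^2)-\kappa(1-\kappa)\ln(1/\kappa),\\
\int_{\kappa}^{1}\frac{v(w)}{w}\,dw&=(R-2)-(1-\kappa).
\end{aligned}
$$
Their sum is
$$I(R)=R-2-\kappa\ln(1+\kappa)-\kappa(1-\kappa)\ln(1/\kappa).$$
For $R=2.44$ we have $\kappa=25/36$, and
$$I(2.44)=0.44-\frac{25}{36}\ln\frac{61}{36}-\frac{275}{1296}\ln\frac{36}{25}<0.44-0.366-0.077<0.$$
By continuity we can fix $R\in(2.44,3)$ with $I(R)<0$.

The function $u\mapsto v(e^{-u})$ is continuous on $[0,\infty)$ and equals $-\kappa e^{-u}$ for $u\ge\ln(R/\kappa)$. Hence the Riemann sum $\delta\sum_{k\ge0}v(e^{-k\delta})$ converges for every $\delta>0$. As $\delta\to0$, it tends to $\int_0^\infty v(e^{-u})\,du=I(R)$. Take $z=e^\delta$ for a sufficiently small $\delta$. □

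Fix $R$ and $z$ as in Lemma 4, and put $P_j=\sum_{k=0}^{j}v(z^{-k})$. There is a positive integer $k_0$, depending only on $R$ and $z$, such that $P_j<0$ for all $j\ge k_0$. For $j<k_0$ we have $P_j\le k_0$, because $v\le1$. Therefore, whatever ALG does,
$$\sum_{n=1}^{K}V_n=\sum_{i=1}^{K}a_iP_{K-i}\le k_0^2N.$$
So some $n$ satisfies $V_n\le k_0^2N/K=k_0^2K$. On this input $\sigma_n$, Lemma 3 and the bound $\mathrm{OPT}\ge K^2/2$ from Lemma 2 give
$$R\cdot\mathrm{ALG}\le\mathrm{OPT}+(k_0^2+12)K\le(1+\varepsilon)\,\mathrm{OPT},\qquad\text{where }\varepsilon=\frac{2(k_0^2+12)}{K}.$$

Choose $K$ so large that $\eta=1-2.44(1+\varepsilon)/R$ is positive. This choice, and hence the number $M=K^3$ of buffers needed, depends on neither ALG nor $W$. Returning to the original units of weight,
$$\mathrm{OPT}-2.44\cdot\mathrm{ALG}\ \ge\ \eta\cdot\mathrm{OPT}\ \ge\ \eta\,x_nN/2\ \ge\ \eta WN/2.$$
Since $W$ is arbitrary, this difference is unbounded. We have proved the following.

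**Theorem 1** *There is a constant $m_0$ such that, for every $m\ge m_0$, no deterministic online algorithm for $m$ buffers of size one is 2.44-competitive. This holds even for inputs with only two distinct deadlines.*

## 3 Conclusion

Together with the upper bound of [11], Theorem 1 places the best deterministic ratio for the multiple-buffer problem, taken over all $m$ and $B$, between 2.44 and $3+\sqrt3$. Numerically, $I(R)$ changes sign near $R=2.443$, so a noticeably better bound needs more than a new choice of our parameters. Inputs with many different deadlines are a natural thing to try.

The proof needs both determinism and $B=1$ in Phase 3. The adversary must know which buffers have been served, and a copy must be of no extra use in a buffer that has not been served. We do not know whether the ratio 2 can be achieved for multiple buffers by a randomized algorithm, or by a deterministic one when $B$ is large.
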